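# Exact Layer-wise Alternating Minimization Is Universal, and Its Convergence Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

DANTE (Sinha et al.) trains a one-hidden-layer network by minimizing the loss over each layer in turn, on the grounds that each layer problem is quasi-convex. Its convergence was left open. We study the method with every layer problem solved exactly.

We first prove that the iteration of any rational map with rational coefficients is reproduced exactly by alternating minimization of a sum of squares of bi-affine functions. We then embed such problems in low-rank matrix completion, and in the training of a network with generalized ReLU hidden units and several standard ReLU outputs.

It follows that there is one network and one realizable training set for which it is undecidable, given rational initial weights, whether the training loss tends to zero. This holds although the weights stay bounded and every layer problem that arises is strictly convex on a sublevel set containing the run. For matrix completion, with the data as input, the same question is undecidable for alternating least squares from the spectral initialization. The data sets and the network's initial weights are specially constructed.

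## 1. Introduction

Alternating minimization replaces one hard problem by a sequence of easy ones. It is a standard method for matrix completion, where it has guarantees for incoherent matrices with randomly observed entries [3, 4]. Sinha et al. [1] proposed it as an alternative to backpropagation. Their method, DANTE, treats each layer of a network as a quasi-convex problem in the sense of Hazan et al. [2], and solves these problems in turn. They left the convergence of the outer loop as future work.

There is good reason to expect a general theory. The loss never increases, each step solves a simple problem, and the objective is piecewise polynomial. For gradient flow on a polynomial, every bounded trajectory converges [12]. One might therefore hope that bounded runs with unique layer minimizers converge, and that some test on the data and the initial weights tells us whether the loss will reach zero.

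We show that both hopes are false. In all our results, each block is minimized exactly, in exact arithmetic. The contributions are as follows.

- **Universality.** For every rational map $\Phi$ with rational coefficients, there is a bi-affine least squares problem on which one round of alternation performs one step of $\Phi$. The loss falls geometrically to zero while the iterates follow any well-defined orbit of $\Phi$ (Theorem 1).
- **Halting.** On one fixed problem of this kind, and for starting points in explicit open sets, the loss tends to zero exactly when a counter machine halts. Otherwise the loss stays above a constant and the iterates never converge (Theorem 2).
- **Matrix completion.** Every bi-affine least squares problem with rational coefficients embeds in matrix completion (Theorem 3). Hence it is undecidable, given a realizable instance, whether alternating least squares from the spectral initialization drives the loss to zero (Corollary 1).
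- **Neural networks.** The same phenomena occur for DANTE on a fully connected network with standard ReLU outputs, for constructed data and initial weights (Theorem 4, Corollaries 2 and 3). One fixed network and training set suffice for undecidability.

Every layer problem in these runs is strictly convex wherever the loss is small enough to matter. The obstruction therefore remains even when the premise of DANTE is granted.

## 2. Related Work

**Convergence theorems.** Classical results show that the limit points of block minimization are stationary under suitable assumptions [5, 6]. Convergence of the whole sequence is known when a Łojasiewicz-type inequality is combined with a sufficient decrease condition. That condition comes from a proximal term [7] or from uniformly strongly convex block problems [8]; see [9] for recent rates. Zeng et al. [10] apply this approach to network training with auxiliary variables. Uschmajew [11] proves convergence of unregularized alternating least squares for rank-one tensor approximation. Our results show that sufficient decrease cannot be replaced by uniqueness of the block minimizers, even for matrix completion.

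**Counterexamples.** The closest earlier work is that of Powell [13] and of Bolte and Pauwels [14]. Powell makes coordinate minimization cycle with three blocks. Bolte and Pauwels construct smooth convex functions on which it fails to converge, by interpolating an infinite family of prescribed level sets. Our objectives have two blocks and are the usual squared losses on finite data. We know of no earlier universality or undecidability theorem for alternating minimization.

**Complexity.** Low-rank approximation with missing entries is NP-hard [15], and training two-layer ReLU networks is $\exists\mathbb R$-complete [16]. Both problems are decidable. Lloyd's method, another alternating scheme, can take exponentially many rounds [17], and computing its output is PSPACE-complete [18].

**Universal dynamics.** Low-dimensional maps can simulate Turing machines [19, 20], and analytic maps can do so with error correction [21]. Our rational encoding of a counter machine follows this tradition. Replicator dynamics in games are Turing complete [22], but need not decrease any objective. Abbe and Sandon [23] program a network so that stochastic gradient descent emulates a given efficient learner. Their network grows with the length of the computation, while ours is fixed. Our embedding in matrix completion uses a familiar symmetry principle: the unique minimizer of a group-invariant function is fixed by the group (compare [24]).

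## 3. Universality of Alternating Minimization

### 3.1. Problem Formulation

Let $F(x,y)\ge0$ have two blocks of variables. We study the following procedure.

> **Algorithm 1: Exact alternating minimization**
>
> **Input:** a starting value $x^0$.
>
> **For** $t=1,2,\dots$: set $y^t=\arg\min_yF(x^{t-1},y)$, then $x^t=\arg\min_xF(x,y^t)$.

The loss in round $t$ is $F(x^t,y^t)$. We use three families of objectives.

**Networks.** Fix a generalized ReLU $\phi(u)=\max(u,au)$ with $0\le a\le1$, and write $u_+=\max(u,0)$. Given examples $(\mathbf x_e,\mathbf y_e)$ with vector labels, let
$$L(W_1,W_2)=\sum_e\big\|\big(W_2\,\phi(W_1\mathbf x_e)\big)_+-\mathbf y_e\big\|^2. \tag{1}$$
The first block is $W_1$. Algorithm 1 is then Algorithm 2 of [1], with exact inner solutions and no stopping rule. We call it *exact DANTE*.

**Matrix completion.** Given entries $M_{ij}$ for $(i,j)\in\Omega\subseteq[n]^2$ and a rank $r$, the loss is
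$$\sum_{(i,j)\in\Omega}\big(\langle U_i,V_j\rangle-M_{ij}\big)^2, \tag{2}$$
where $U_i,V_j$ are the rows of $U,V\in\mathbb R^{n\times r}$. The first block is $V$, and Algorithm 1 is *alternating least squares* (ALS).

We write $M_\Omega$ for the matrix with zeros in the unobserved positions, and put $\Lambda=\|M_\Omega\|_F^2$. The *spectral initialization* takes the top $r$ right singular vectors of $M_\Omega$ as the columns of $V^0$.

**Bi-affine problems.** These are finite sums of squares of nonconstant polynomials with rational coefficients. Each polynomial, called a *residual*, is affine in $x$ for fixed $y$ and affine in $y$ for fixed $x$. Both block problems are then linear least squares problems.

### 3.2. Background and Preliminaries

**Definition 1 (Regular runs, realizable problems).** A run is *regular* if each minimizer in Algorithm 1 exists and is unique. A problem is *realizable* if it has a point of zero loss.

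A two-counter machine has finitely many states and two counters with values in $\{0,1,2,\dots\}$. One step reads the state and which counters are zero. It then selects a new state and adds $-1$, $0$ or $1$ to each counter. It never decrements a zero counter.

Minsky [25] showed that there is such a machine for which it is undecidable, given $N$, whether it halts from the counters $(N,0)$. Fix this machine, and let $T(N)\le\infty$ be its halting time. Once halted, it keeps its state and counters forever. By adding a parity bit to the other states, we may assume that every earlier step changes the state.

**Definition 2 (Tracking).** A run *tracks $N$ with gap $\gamma>0$* if it is regular and bounded, and the following hold.

1. Its loss is at least $\gamma$ in every round $t\le T(N)$.
2. If $T(N)<\infty$, both blocks converge and the loss tends to zero.
3. If $T(N)=\infty$, the first block converges and the second does not.

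### 3.3. Bi-Affine Least Squares

For real $z$, let $\zeta(z)=(1-iz)/(1+iz)$. This is the Cayley transform, which maps the real line injectively into the unit circle.

**Theorem 1.** *Let $\Phi=(P_1/Q,\dots,P_k/Q)$, where $P_j,Q\in\mathbb Q[z_1,\dots,z_k]$. One can compute a realizable bi-affine problem $f$, with first block $(x_0,\dots,x_k)$, for which there are constants $K$ and $\rho\in(0,1)$ as follows.*

*Suppose $x_0^0\ne0$. Put $z^0=(x^0_1,\dots,x^0_k)/x_0^0$, and suppose that $Q$ never vanishes on the orbit $z^{t+1}=\Phi(z^t)$. Then:*

1. *The run from $x^0$ is regular, and $x_j^t/x_0^t=z_j^t$ for all $j,t$.*
2. *The real and imaginary parts of each $\zeta(z_j^t)$ are coordinates of $y^{t+1}$.*
3. *For $t\ge1$ we have $\|x^t\|\le K\rho^t|x_0^0|$ and $\|y^t\|\le K(1+|x_0^0|)$. The loss in round $t$ is at most $\rho^{2(t-1)}|x_0^0|^2$.*

*Proof sketch.* The $y$-step computes monomials in the numbers $\zeta(z_j)$. These become the coefficients of a residual that steers the $x$-step towards $\Phi(z)$. The residuals that compute the monomials also resist any change in $z$, so the steering must compensate for them. Because the monomials have modulus one, this resistance has a simple closed form. The decrease of the loss is supplied by the common scale $x_0$. See Section 5.1.

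The next result makes the limiting loss depend on the simulated computation.

**Theorem 2.** *There are a realizable bi-affine problem and open sets $\mathcal O_N$, for $N\in\mathbb N$, such that every run starting in $\mathcal O_N$ tracks $N$ with gap $9/10$. Each $\mathcal O_N$ contains a rational point computable from $N$. All these runs lie in one bounded set.*

*Proof sketch.* A rational map simulates the machine, storing its counters as exponents of a rapidly shrinking number. Two further variables are held near a point of loss one while the machine runs, and are released when it halts. See Section 5.2.

### 3.4. Extension to Matrix Completion

In a bi-affine problem, variables can be shared between residuals in arbitrary ways. The factors in (2) are unconstrained. Nevertheless, the pattern of observed entries can enforce any such sharing.

**Theorem 3.** *From a bi-affine problem $f$ one can compute a completion problem with integer entries, injective integer linear maps $\mathcal U,\mathcal V$ into $\mathbb R^{n\times r}$, and a number $\kappa>0$, with the following properties.*

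1. *If $(x^t,y^t)$ is a regular run for $f$, then ALS from $V^0=\mathcal V(1,x^0)$ is regular, and*
$$V^t=\sigma_t\,\mathcal V(1,x^t),\qquad U^t=\tau_t\,\mathcal U(1,y^t).$$
*Its loss is $\Lambda\kappa f_t/(1+\kappa f_t)$, where $f_t=f(x^t,y^t)$. The scalars $\sigma_t,\tau_t$ converge and lie in $[A^{-2},A]$, where $A=1+\kappa f(x^0,y^1)$.*
2. *All $r$ singular values of any $\mathcal U(1,y)$ or $\mathcal V(1,x)$ are at least one.*
3. *If $f$ is realizable, so is the completion problem.*
4. *The $r$-th singular value of $M_\Omega$ is strictly larger than the next one. Its top $r$ right singular vectors span the column space of $\mathcal V(1,0)$.*

*Proof sketch.* Rows and columns are indexed by signed permutations. Each row holds a permuted copy of $y$, and each column a permuted copy of $x$. Every entry is then a bi-affine function of $(x,y)$, and we observe the entries that give the desired residuals. Symmetry and uniqueness keep the copies consistent. See Section 5.3.

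**Corollary 1.** *No algorithm decides, given a completion problem with integer entries, whether exact ALS from the spectral initialization has loss tending to zero. Nor does any algorithm decide whether the products $U^t(V^t)^\top$ converge. Both statements hold under the promise that the problem is realizable, the top singular subspace is unique, and the run is regular and bounded.*

### 3.5. Extending to a One-Hidden-Layer Network

Call a run of ALS *$R$-bounded* if all rows of all $U^t,V^t$ have norm at most $R$, and all $r$ singular values of every $U^t$ are at least $1/R$.

**Theorem 4.** *Take a completion problem with integer entries and an integer $R\ge1$. Suppose that it has a zero-loss solution whose rows have norm at most $R$. One can compute a realizable training problem (1) with integer data, and injective rational affine maps $\mathcal W_1,\mathcal W_2$, such that every regular $R$-bounded run of ALS satisfies the following.*

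1. *Exact DANTE from $\mathcal W_1(V^0)$ is regular. Its iterates are $W_1^t=\mathcal W_1(V^t)$ and $W_2^t=\mathcal W_2(U^t)$. Its loss is four times the ALS loss, and is at most $4\Lambda$.*
2. *In each layer problem of this run, the set of weights with $L\le4\Lambda$ is convex, and $L$ is strictly convex on it.*
3. *Each entry of $U^t(V^t)^\top$ equals, up to a fixed additive constant, one output of the network at a fixed test input.*

*Proof sketch.* Extra hidden units push the unobserved entries below zero, where the output ReLU hides them. Every row and column is paired with a sign-reversed copy, so the extra units gain nothing by moving. A change of hidden basis keeps all hidden activations positive. See Section 5.4.

Combining these theorems gives our main result about DANTE.

**Corollary 2.** *There are one realizable training problem (1), a constant $\gamma>0$, and a computable sequence of rational initial weights $W_1^0(N)$, such that exact DANTE from $W_1^0(N)$ tracks $N$ with gap $\gamma$. All layer problems in these runs have the convexity property in Theorem 4. In particular:*

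1. *It is undecidable, given $N$, whether the loss tends to zero, and whether the weights converge.*
2. *No computable stopping rule stops every such run at a loss within $\gamma/2$ of its limit.*
3. *When $T(N)=\infty$, the prediction at some fixed test input does not converge.*

**Corollary 3.** *For every $\Phi$ as in Theorem 1, there is a realizable training problem (1) with the following property. For each $z^0\in[-1,1]^k$ whose orbit avoids $Q=0$, some regular bounded run of exact DANTE has loss tending to zero geometrically and reproduces that orbit. Each $z_j^t$ is a ratio of two fixed affine functions of $W_1^t$.*

## 4. Examples and Results

The results concern exact infinite runs, so we give exact examples in place of numerical experiments.

### 4.1. A Problem with Four Variables

Take the blocks $(x_0,x_1)$ and $(g,m)$, and let
$$f=x_0^2+(gx_0-x_1)^2+(m-3x_0+2gx_1)^2 .$$
Suppose $x=c(1,s)$ with $c\ne0$ and $s=\pm1$. The unique best response is $(g,m)=(s,c)$. The unique best response to that is $x=\frac c6(1,-s)$.

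From $x^0=(1,1)$ we therefore get $x^t=6^{-t}(1,(-1)^t)$ and $g^t=(-1)^{t-1}$. The loss falls by a factor of 36 in each round, while $g$ changes sign forever.

### 4.2. Chaotic Training

Apply Corollary 3 to the logistic map $\Phi(z)=4z(1-z)$. Almost every orbit in $[0,1]$ is dense in that interval. For such an orbit the training loss decreases geometrically. By part 2 of Theorem 1 and the two embeddings, the outer layer nevertheless has uncountably many accumulation points.

### 4.3. The Role of Each Hypothesis

*Curvature.* Each block problem is strictly convex, but its smallest curvature tends to zero along the run. For bounded runs on polynomial objectives, a uniform lower bound on this curvature would force convergence [8].

*Exact steps.* We make no claim about finite precision, or about a fixed number of inner gradient steps. Gradient flow on the same completion objectives converges whenever it is bounded [12].

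*Initialization.* Theorems 1 and 2 need no symmetry in the starting point, and Corollary 1 uses a standard initialization. The initial network weights in Corollaries 2 and 3 lie in a proper affine subspace. We make no claim about random initialization of the network.

*Activations.* The hidden activation can be any generalized ReLU. The output activation must be the standard ReLU, because we use its flat part.

## 5. Proofs

Auxiliary symbols are local to each proof.

### 5.1. Proof of Theorem 1

**Construction.** Choose $D\ge2$ so that $Q$ and all $P_j$ have degree at most $2D-2$. Let $\mathcal A=\{-D,\dots,D\}^k$. This grid has $E=2D(2D+1)^{k-1}$ edges in each coordinate direction.

The second block consists of a real variable $m$ and complex variables $g_\alpha$ for $\alpha\in\mathcal A\setminus\{0\}$. Each complex variable counts as two real ones. Set $g_0=1$.

Let $\mathcal R$ be the set of functions
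$$p(z)\Big/\prod_j(1+z_j^2)^D,$$
where $p\in\mathbb Q[z]$ has degree at most $2D$ in each variable. These functions are bounded on $\mathbb R^k$.

In one variable, the polynomials
$$\zeta(z)^l(1+z^2)^D=(1-iz)^{D+l}(1+iz)^{D-l},\qquad -D\le l\le D,$$
are linearly independent. They therefore form a basis over $\mathbb Q(i)$ of the polynomials of degree at most $2D$. Take products over the variables, and then real parts. For each $b\in\mathcal R$ we obtain a real affine function $[b]$ of $g$, with rational coefficients, such that
$$[b](g)=b(z)\qquad\text{whenever}\quad g_\alpha=\prod_j\zeta(z_j)^{\alpha_j}\ \text{ for all }\alpha. \tag{3}$$

Define
$$\omega=\prod_j(1+z_j^2)^{1-D},\qquad \chi_j=\frac{4E}{1+z_j^2},\qquad \lambda=\omega Q,$$
$$b_j=\chi_j\,\omega\,(P_j-z_jQ)\quad(1\le j\le k),\qquad b_0=\lambda-\sum_{j\ge1}z_jb_j .$$
By the choice of $D$, the functions $\lambda$, $\omega P_j$, $b_j$ and $z_jb_j$ lie in $\mathcal R$. Hence so does $b_0$. The objective is
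$$f=x_0^2+\sum_{j=1}^k\ \sum_{\alpha,\,\alpha+e_j\in\mathcal A}\big|(x_0+ix_j)g_{\alpha+e_j}-(x_0-ix_j)g_\alpha\big|^2+\Big(m-\sum_{j=0}^kx_j[b_j](g)\Big)^2 . \tag{4}$$
Splitting the edge terms into real and imaginary parts shows that this is a bi-affine problem. It vanishes when $x=0$ and $m=0$.

**The $y$-step.** Let the current first block be $\bar x_0(1,z)$, with $\bar x_0\ne0$. An edge term vanishes exactly when $g_{\alpha+e_j}=\zeta(z_j)g_\alpha$. The grid is connected and $g_0=1$. So all edge terms vanish for exactly one $g$, namely the one in (3). The last term then vanishes exactly when $m=\lambda(z)\bar x_0$. This is the unique minimizer, and its value is $\bar x_0^2$.

**The $x$-step.** Fix these values of $g$ and $m$, and evaluate all functions at $z$. Use the coordinates $x_0$ and $\delta_j=x_j-z_jx_0$. We have $|g_\alpha|=1$ and
$$(x_0+ix_j)(1-iz_j)-(x_0-ix_j)(1+iz_j)=2i\delta_j .$$
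Thus each edge in direction $j$ contributes $4\delta_j^2/(1+z_j^2)$, and
$$f=x_0^2+\sum_{j\ge1}\chi_j\delta_j^2+\varrho^2,\qquad \varrho=\lambda\bar x_0-\lambda x_0-\sum_{j\ge1}b_j\delta_j .$$
This quadratic is strictly convex. Its stationarity equations are $x_0=\lambda\varrho$ and $\chi_j\delta_j=b_j\varrho$. They give
$$\varrho=\frac{\lambda\bar x_0}{1+\lambda^2+\sum_{j\ge1}b_j^2/\chi_j},\qquad x_0=\omega Q\varrho,\qquad x_j=z_jx_0+\delta_j=\omega P_j\varrho .$$
If $Q(z)\ne0$, then $x_0\ne0$ and $x_j/x_0=P_j(z)/Q(z)$. Parts 1 and 2 follow by induction.

Let $\bar\lambda=\sup|\lambda|$ and $\rho=\bar\lambda^2/(1+\bar\lambda^2)$. The formulas give $|x_0|\le\rho|\bar x_0|$ and $|x_j|\le|\bar x_0|\sup|\omega P_j|$. Also $|g_\alpha|=1$, $|m|\le\bar\lambda|\bar x_0|$, and the loss after the round is at most $\bar x_0^2$. This proves part 3. ∎

### 5.2. Proof of Theorem 2

**Step 1: a rational map that simulates the machine.** The variables are $z=(\theta,c_1,c_2,s)$, where $s$ has one coordinate for each state.

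We describe the map through a random choice. Choose a state $q$ with probability $s_q^3/\sum_{q'}s_{q'}^3$. Independently, for $i=1,2$, declare counter $i$ to be zero with probability $c_i^{20}/(c_i^{20}+\theta^{30})$. Apply the transition rule to this choice, obtaining a next state and increments $\Delta_1,\Delta_2$. Put
$$\theta^+=\theta^2,\qquad c_i^+=c_i^2\,\mathbb E\,\theta^{2\Delta_i},\qquad s^+_q=\Pr(\text{the next state is }q).$$
These formulas define a deterministic rational map $\Phi$ with common denominator
$$Q=\theta^2\Big(\sum_qs_q^3\Big)\prod_{i=1,2}(c_i^{20}+\theta^{30}).$$

Say that $z$ *encodes* the configuration $(q,C_1,C_2)$ if
$$0<\theta\le\tfrac1{100},\qquad s\ge0,\qquad \tfrac12\le s_q\le1,\qquad \sum_{q'\ne q}s_{q'}\le\theta^2,$$
$$c_i=\theta^{\,C_i+1+\varepsilon_i}\quad\text{with}\quad|\varepsilon_i|\le\tfrac14-2\theta .$$
Such a point has all coordinates in $[0,1]$, and $Q(z)>0$. We claim that $\Phi(z)$ encodes the next configuration.

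The chosen state is wrong with probability at most $8\theta^6\le\theta^5$. If $C_i=0$, then $c_i^{20}\ge\theta^{25}$. If $C_i\ge1$, then $c_i^{20}\le\theta^{35}$. So each zero test is wrong with probability at most $\theta^5$. The total probability of an error is at most $3\theta^5\le(\theta^+)^2$, which gives the conditions on $s^+$.

Let $\Delta_i^*$ be the correct increment. Since $|\Delta_i-\Delta_i^*|\le2$,
$$\mathbb E\,\theta^{2\Delta_i}=\theta^{2\Delta_i^*}\eta_i,\qquad 1-3\theta^5\le\eta_i\le1+3\theta .$$
Therefore $c_i^+=(\theta^+)^{C_i+\Delta_i^*+1+\varepsilon_i^+}$, where
$$|\varepsilon_i^+-\varepsilon_i|=\frac{|\ln\eta_i|}{2\ln(1/\theta)}\le\theta .$$
Hence $|\varepsilon_i^+|\le\frac14-\theta\le\frac14-2\theta^+$. The claim follows.

If the machine halts, then $\theta,c_1,c_2\to0$, and $s$ tends to the indicator vector of the halting state. If it does not halt, the state changes at every step, so $s$ does not converge.

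**Step 2: coupling the loss to halting.** Apply Theorem 1 to $\Phi$, and keep the notation of its proof. The function
$$H=2^{\,k(D-1)+1}\,\omega\sum_{q\ne\mathrm{halt}}s_q$$
lies in $\mathcal R$. Along an encoded computation, $H\ge1$ before halting, and $H\to0$ if the machine halts.

Add variables $p,v$ to the first block and $m',h,w$ to the second. Add to (4) the terms
$$p^2+\big(m'-p\,[H](g)\big)^2+p^2(1-h)^2+64v^2h^2+(vw-1)^2+(v-w)^2 . \tag{5}$$
The result is a bi-affine problem. It vanishes when $v=w=1$ and all other variables are zero.

In the $y$-step, $m'$ makes its residual vanish for any value of $g$. So (5) does not affect the update of $(g,m)$. In the $x$-step, (4) and (5) involve disjoint variables. The conclusions of Theorem 1 therefore still hold for the original variables.

For $v>0$, the new variables have unique minimizers:
$$m'=Hp,\qquad h=\frac{p^2}{p^2+64v^2},\qquad w=\frac{2v}{1+v^2},$$
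$$p^+=\frac{H^2p}{H^2+1+(1-h)^2},\qquad v^+=\frac{2w}{1+w^2+64h^2}.$$
In round $t$, $H$ is evaluated at $z^{t-1}$. These updates preserve $0\le p\le1$ and $0<v\le1$. Since $H$ is bounded, $p\to0$ and $m'\to0$ in every case.

Let $\mathcal O_N$ be the interior of the set of starting points such that:

- $\frac12<x_0<1$;
- $z$ encodes the initial configuration with counters $(N,0)$;
- $0<8v<p<1$.

To obtain a rational point of $\mathcal O_N$, take $\theta=1/200$, $c_1=\theta^{N+1}$, $c_2=\theta$ and $s_{\mathrm{start}}=3/4$. Give the other coordinates of $s$ small positive rational values, and take $x_0=p=3/4$ and $v=1/16$. All runs from the sets $\mathcal O_N$ are regular and lie in one bounded set.

*Before halting.* Suppose $8v\le p$ and $H\ge1$. Then $h\ge\frac12$, so $v^+\le4v/17\le v/3$. Also $p^+\ge p/3$. Thus $8v\le p$ persists through round $T(N)$. In these rounds $v\le\frac18$ and $w\le\frac14$, so the loss is at least
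$$(1-vw)^2\ge(31/32)^2>9/10 .$$
If $T(N)=\infty$, the first block tends to zero. The second block contains the numbers $\zeta(s_q)$, so it does not converge.

*After halting.* We always have $p^+\le H^2p$. We also have $v^+\ge v/33$, because $v\le w\le1$ and $0\le h\le1$. Since $H\to0$, it follows that $p/v\to0$, and hence $h\to0$.

Put $u=1/v\ge1$. Then
$$u^+\le\frac{1+32h^2}{w}=(1+32h^2)\,\frac{u+1/u}{2}\le(1+32h^2)\,\frac{u+1}2 .$$
Thus $u\to1$, and so $v,w\to1$. By Step 1, $g$ converges. All remaining variables tend to zero, and so does the loss. ∎

### 5.3. Proof of Theorem 3

**Construction.** Let $x\in\mathbb R^{d_1}$ and $y\in\mathbb R^{d_2}$. Multiply all residuals by a common denominator $h$, and write them as $(1,y)^\top B(1,x)$ with integer matrices $B$. Let $\mathcal B$ be the set of these matrices, and let $w_B$ be the multiplicity of $B$. Coordinates are indexed from zero. Put $J=e_0e_0^\top$. No member of $\mathcal B$ is a multiple of $J$, because no residual is constant.

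Choose an integer $q\ge2$ with $q\ge\sum_{ij}|B_{ij}|$ for every $B\in\mathcal B$. Put $s=q(d_1+d_2+2)$ and $r=s^4$.

For $l=1,2$, let $E_l\in\{0,1\}^{r\times(d_l+1)}$ have as its columns the indicators of disjoint $q$-element subsets of $[r]$. Call these subsets its *cells*, and their union its *support*.

Let $\Gamma$ be the group of $r\times r$ signed permutation matrices. The *type* of $\Pi\in\Gamma$ is the integer matrix $E_2^\top\Pi E_1$.

Every integer matrix $B$ with $\sum|B_{ij}|\le q$ occurs as a type. Indeed, send $|B_{ij}|$ coordinates of cell $j$ of $E_1$ into cell $i$ of $E_2$, with the sign of $B_{ij}$. Send the rest of the support of $E_1$ outside the support of $E_2$.

Let $n_B$ be the number of elements of type $B$. Set
$$\nu'=\prod_{B\in\mathcal B}n_B,\qquad \ell_B=\frac{\nu'w_B}{n_B},\qquad \ell=\max_{B\in\mathcal B}\ell_B .$$
Index both rows and columns by $\Gamma\times\mathbb Z_\ell$, so that $n=\ell|\Gamma|$. The entry in row $(S,u)$ and column $(S',u')$ is treated according to the type of $S^\top S'$.

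- If the type is $cJ$ for an integer $c$, including $c=0$, the entry is observed with value $c$.
- If the type is $B\in\mathcal B$ and $u'-u\in\{0,\dots,\ell_B-1\}$, the entry is observed with value zero.
- All other entries are unobserved.

Let $c(\Pi)=c$ if $\Pi$ has type $cJ$, and $c(\Pi)=0$ otherwise. Put $\nu=\ell\sum_\Pi c(\Pi)^2$ and $\kappa=h^2\nu'/\nu$. Then $\Lambda=n\nu$.

Define $\mathcal U(\eta)$ and $\mathcal V(\xi)$ by their rows:
$$\mathcal U(\eta)_{(S,u)}=SE_2\eta,\qquad \mathcal V(\xi)_{(S,u)}=SE_1\xi .$$
For these factors, an entry of type $B$ equals $\eta^\top B\xi$. Each row and each column therefore has loss
$$\nu(\xi_0\eta_0-1)^2+\nu'\sum_{B\in\mathcal B}w_B(\eta^\top B\xi)^2 . \tag{6}$$
When $\xi=\sigma(1,x)$ and $\eta=\tau(1,y)$, this equals
$$\nu\big[(\sigma\tau-1)^2+\kappa(\sigma\tau)^2f(x,y)\big]. \tag{7}$$
Part 3 follows. Averaging over signs and permutations gives
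$$\mathcal V(\xi)^\top\mathcal V(\xi)=\frac{nq}r\|\xi\|^2I, \tag{8}$$
and likewise for $\mathcal U$. Since $n\ge r$, part 2 follows.

**One half-step.** Fix $V=\mathcal V(\xi)$, with $\xi=\sigma(1,x)$ and $\sigma\ne0$. Suppose that $f(x,\cdot)$ has a unique minimizer $y$.

Write the unknown row with index $(S,u)$ as $Sv$. Every row then has the same objective,
$$\Psi(v)=\sum_{\Pi\in\Gamma}m(\Pi)\big(\langle v,\Pi E_1\xi\rangle-c(\Pi)\big)^2,$$
where the multiplicity $m(\Pi)$ depends only on the type of $\Pi$.

We show that $\Psi$ is strictly convex. Suppose that $\langle v,\Pi E_1\xi\rangle=0$ whenever $m(\Pi)>0$.

First take a position $p$ outside the support of $E_2$. Choose $\Pi$ sending the whole support of $E_1$ outside that of $E_2$, with one coordinate of cell zero sent to $p$. Reverse the sign at $p$ to obtain a second matrix. Both have type zero. Subtracting their equations gives $2\sigma v_p=0$.

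Next take two positions in one cell of $E_2$. Send two coordinates of cell zero of $E_1$ to them, with opposite signs. Send the rest of the support of $E_1$ outside that of $E_2$. This matrix also has type zero, so $v$ takes the same value at the two positions.

Thus $v=E_2\eta$ for some $\eta$. Type $J$ gives $\eta_0=0$, and the types in $\mathcal B$ give $\eta^\top B\xi=0$. The quadratic part of $f(x,\cdot)$ is positive definite, so $\eta=0$. This proves strict convexity.

Let $\Gamma_2=\{S\in\Gamma:SE_2=E_2\}$. Left multiplication by $\Gamma_2$ preserves types, so $\Psi$ is invariant under $\Gamma_2$. Its unique minimizer is therefore fixed by $\Gamma_2$. This subgroup contains all permutations within cells and all sign changes outside the support. Its fixed space is thus the range of $E_2$.

It remains to minimize (6) over $\eta$. If $\eta_0=0$, the value is at least $\nu$. Otherwise (7) applies, and the minimum is attained at
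$$\eta=\tau(1,y),\qquad \sigma\tau=\frac1{1+\kappa f(x,y)} .$$
The minimum value is $\nu\kappa f/(1+\kappa f)<\nu$. Hence the ALS update is $\tau\,\mathcal U(1,y)$. The column update is the same argument with the two blocks exchanged.

**The scalars.** We have $\sigma_0=1$ and
$$\tau_t=\frac1{\sigma_{t-1}\big(1+\kappa f(x^{t-1},y^t)\big)},\qquad \sigma_t=\sigma_{t-1}\,\frac{1+\kappa f(x^{t-1},y^t)}{1+\kappa f(x^t,y^t)} .$$
The values of $f$ after successive half-steps are nonnegative and nonincreasing. So $\sigma_t$ is nondecreasing, and telescoping gives $\sigma_t\le A$. It follows that $A^{-2}\le\tau_t\le1$ and that both sequences converge. This proves part 1.

**The spectral initialization.** Let $U^\circ=\mathcal U(e_0)$, $V^\circ=\mathcal V(e_0)$ and $G=U^\circ(V^\circ)^\top$. By (8), $G$ has exactly $r$ nonzero singular values, all equal to $nq/r$.

An entry of $G$ is the $(0,0)$ entry of its type. So the entries of $M_\Omega-G$ have absolute value at most $q$. They vanish unless $S^\top S'$ sends at least two coordinates of the support of $E_1$ into the support of $E_2$.

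Let the two supports have sizes $s_1,s_2$, so that $s_1+s_2=s$. In every row and column, the fraction of such entries is at most
$$\binom{s_1}2\frac{s_2(s_2-1)}{r(r-1)}\le\frac{s_1^2s_2^2}{2r^2}\le\frac1{32r}.$$
Bounding the operator norm by the row and column sums gives $\|M_\Omega-G\|\le nq/(32r)$. By Weyl's inequality, $r$ singular values of $M_\Omega$ are at least $31nq/(32r)$, and the others are at most $nq/(32r)$.

The vector $\sum_\Pi c(\Pi)\,\Pi E_1e_0$ is fixed by $\Gamma_2$, so it lies in the range of $E_2$. Multiplying it by $E_2^\top$ gives $(\nu/\ell)e_0$. Since $E_2^\top E_2=qI$, we obtain
$$M_\Omega V^\circ=\frac\nu q\,U^\circ,\qquad\text{and symmetrically}\qquad M_\Omega^\top U^\circ=\frac\nu q\,V^\circ .$$
The column space of $V^\circ$ is therefore an $r$-dimensional right singular subspace of $M_\Omega$. On it, $G$ multiplies lengths by $nq/r$. Its singular value is thus at least $31nq/(32r)$, so it is the top subspace. This proves part 4. ∎

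### 5.4. Proof of Theorem 4

**Construction.** Choose an integer $C>R^2+4\sqrt\Lambda$. Put $S_{ij}=1$ for $(i,j)\in\Omega$, and $S_{ij}=-1$ otherwise. In $\mathbb R^{n+1}$, with coordinates $0,\dots,n$, define
$$\alpha_i=C(2,S_{i1},\dots,S_{in}),\qquad \beta_j=e_j\qquad(1\le i,j\le n),$$
$$\alpha'_l=C(\mathbf 1+e_l),\qquad \beta'_l=e_0+e_l\qquad(0\le l\le n).$$
Each primed family is a basis. We have $\langle\alpha_i,\beta_j\rangle=CS_{ij}$. Every inner product between an $\alpha$-vector and a $\beta$-vector, at least one of them primed, is at least $C$.

Given $U,V$, form matrices $\bar U,\bar V$ with $3n+1$ rows each.

- $\bar U$ has rows $(\epsilon U_i,\alpha_i)$, indexed by $(i,\epsilon)$ with $\epsilon=\pm1$, and *anchor* rows $(0,\alpha'_l)$.
- $\bar V$ has rows $(\epsilon V_j,\beta_j)$, indexed by $(j,\epsilon)$, and anchor rows $(0,\beta'_l)$.

Define a label matrix $Y$ by
$$Y_{(i,\epsilon),(j,\epsilon')}=\begin{cases}C+\epsilon\epsilon'M_{ij}&\text{if }(i,j)\in\Omega,\\0&\text{otherwise.}\end{cases}$$
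An entry involving an anchor is the inner product of the corresponding $\alpha$- and $\beta$-vectors. Since $|M_{ij}|\le\sqrt\Lambda$, every nonzero label exceeds $2\sqrt\Lambda$.

The training inputs are the $3n+1$ standard basis vectors, and their labels are the columns of $Y$. The hidden width is $r+n+1$. Thus
$$L=\|Z_+-Y\|_F^2,\qquad Z=W_2\,\phi(W_1).$$

Define two convex functions of $Z$, with sums taken over entries:
$$L_0(Z)=\sum_{Y>0}(Z-Y)^2,\qquad \tilde L(Z)=L_0(Z)+\sum_{Y=0}Z_+^2 .$$
If either $L$ or $\tilde L$ is at most $4\Lambda$, then $Z$ is positive wherever $Y$ is. Hence the two functions have the same sublevel set at height $4\Lambda$, and agree on it.

**The factor problems.** Fix $\bar U$, built from some $U=U^t$. Regularity implies that $U$ has full column rank. Let the second factor vary freely, and write its row $(j,\epsilon')$ as $(v,\beta_j+\delta)$.

The cross terms cancel between $\epsilon=1$ and $\epsilon=-1$. This row therefore contributes to $L_0$ the amount
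$$2\sum_{i:(i,j)\in\Omega}\Big[\big(\langle U_i,v\rangle-\epsilon'M_{ij}\big)^2+\langle\alpha_i,\delta\rangle^2\Big]+\sum_l\langle\alpha'_l,\delta\rangle^2 . \tag{9}$$
This is strictly convex. Its minimizer is $\delta=0$ and $v=\epsilon'V_j^t$.

For an anchor row $(v,\beta_l'+\delta)$, the first sum runs over all $i$ and has zero targets. It is again strictly convex, with minimizer $v=0$, $\delta=0$.

So $L_0$ is minimized by the matrix $\bar V$ built from $V^t$. At that point, every entry of $\bar U\bar V^\top$ with label zero is at most $R^2-C<0$. Hence $\tilde L=L_0$ there. As $\tilde L-L_0$ is convex and nonnegative, $\tilde L$ is strictly convex in this factor and has the same minimizer.

The minimum is four times the ALS loss. It is at most $4\Lambda$, because the zero factor is a candidate in every ALS step. The same argument applies with the two factors exchanged.

**Making the hidden activations positive.** Keep $\bar U$ fixed, and consider any second factor with $\tilde L\le4\Lambda$. For each of its rows, the anchor terms in (9) give
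$$\|(I+\mathbf 1\mathbf 1^\top)\delta\|\le2\sqrt\Lambda/C\le\tfrac12 .$$
Therefore $\|\delta\|\le\frac12$ and $|\mathbf 1^\top\delta|\le\frac12$. In particular, the last $n+1$ coordinates of the row have sum at least $\frac12$.

Every entry also satisfies $Z\le Y+2\sqrt\Lambda$. Applying this with both signs $\epsilon$ gives
$$|\langle U_i,v\rangle|\le\max Y+2\sqrt\Lambda+3\|\alpha_i\| .$$
The singular values of $U$ are at least $1/R$. So all coordinates of all such rows are bounded by a computable integer $K$, which depends only on the completion problem and $R$. Enlarge $K$ so that $K\ge R+2$.

Let $\mathbf j$ be the indicator vector of the last $n+1$ hidden coordinates, and put
$$T=I+3K\,\mathbf 1\mathbf j^\top .$$
This matrix is invertible. It maps each of the rows just considered to a vector with positive entries. It does the same for the rows of any $\bar V$ built from a $V$ with row norms at most $R$. Define
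$$\mathcal W_1(V)=T\bar V^\top,\qquad \mathcal W_2(U)=\bar UT^{-1}.$$

**Conclusion.** At $W_1=\mathcal W_1(V^t)$ we have $\phi(W_1)=W_1$. The outer layer problem is then the problem for the first factor, in the coordinates $W_2T$.

In the hidden layer problem, the transposed second factor is $T^{-1}\phi(W_1)$. If $L\le4\Lambda$, the choice of $T$ forces $\phi(W_1)>0$, and hence $\phi(W_1)=W_1$. Conversely, every second factor with $\tilde L\le4\Lambda$ comes from exactly one positive $W_1$.

Thus, on the sublevel set at height $4\Lambda$, each layer problem is the corresponding factor problem after an invertible linear change of variables. This proves parts 1 and 2. Applying $\mathcal W_1,\mathcal W_2$ to the given zero-loss solution proves realizability.

Finally, take as a test input the sum of the training inputs indexed by $(j,+1)$ and by anchor $0$. All hidden activations are positive at this input. The output indexed by $(i,+1)$ equals
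$$\langle U_i,V_j\rangle+C(S_{ij}+4),$$
since this number is positive. This proves part 3. ∎

### 5.5. Proofs of Corollaries 1, 2 and 3

The embeddings of Theorems 3 and 4 preserve tracking, with a new positive gap. Indeed, the maps are injective and affine, the scalars $\sigma_t,\tau_t$ have positive limits, and the new loss is an increasing continuous function of the old one that vanishes at zero.

In an embedded tracking run, $V^t$ converges to a matrix of full column rank. Hence $U^t(V^t)^\top$ converges if and only if $U^t$ does, which happens if and only if $T(N)<\infty$.

**Corollary 1.** Given $N$, translate the first block of the problem in Theorem 2 so that its computable starting point becomes $x=0$. Apply Theorem 3.

By part 4, the spectral initialization is $\mathcal V(1,0)G$ for an invertible matrix $G$. Replacing $V^0$ by $V^0G$ replaces the iterates by $U^tG^{-\top}$ and $V^tG$. This preserves their products, regularity and boundedness. Either decision procedure in the statement would therefore decide whether $T(N)<\infty$. ∎

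**Corollary 2.** Apply Theorem 3 once, to the fixed problem of Theorem 2. The original runs lie in one bounded set. By parts 1 and 2 of Theorem 3, their images are all $R$-bounded for one $R$. Enlarge $R$ to cover a zero-loss solution, and apply Theorem 4. This gives a single training problem and the required tracking runs.

Part 1 follows from Minsky's theorem. For part 2, the iterates are rational and computable. A stopping rule of the stated kind would return a loss at most $\gamma/2$ when $T(N)<\infty$, and at least $\gamma$ otherwise. It would therefore decide halting. Part 3 follows from part 3 of Theorem 4. ∎

**Corollary 3.** Apply Theorem 1 with $x^0=(1,z^0)$. These runs lie in one bounded set, so Theorems 3 and 4 apply with a single $R$. The vector $\sigma_t(1,x^t)$ is a fixed affine function of $W_1^t$, and ratios of its coordinates give $z^t$. The network loss is at most $4\Lambda\kappa f(x^t,y^t)$, which decreases geometrically. ∎

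## 6. Conclusion and Future Work

Exact alternating minimization can reproduce any rational dynamical system with rational coefficients while its loss decreases geometrically. This remains true for matrix completion, and for one-hidden-layer networks with ReLU outputs and suitable initial weights. Whether the method reaches a global minimum is undecidable, even for realizable data, bounded iterates and uniquely solvable convex block problems. A convergence guarantee for exact DANTE must therefore use more than the convexity of its layer problems, and no decidable criterion captures exactly the successful runs.

### Future Work and Extensions

Three questions remain open. The first is whether the network results hold on an open set of initial weights. The second is whether they hold with a leaky or linear output activation. The third concerns proximal regularization, which restores convergence of bounded runs under standard assumptions: is it then decidable whether the limit is a global minimum?
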